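# Optimal Number of Cluster Visits for Compressive Data Gathering: A Staircase in the RIP-1 Distortion

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In a clustered wireless sensor network (WSN), a compressive measurement must visit every cluster that contributes to it. We determine how few visits suffice for the $\ell_1$ restricted isometry property (RIP-1) of order $k$ with distortion $1+\delta$. The network has $N$ sensors in $N_c$ clusters of equal size $n$, there are $O(k\log(N/k))$ measurements, and relay hops are not counted. Fix an integer $h\ge1$, and let $2\le n\le k\le N/2$ and $n\le(\log_2(N/k))^{1+1/h}$. For fixed $2h-2<\delta<2h$, the least possible number of clusters per measurement is $(N_c/k)\,n^{1/h}$, up to a factor $O(\log n)$. For $2h-2<\delta<2h-1$, it is $\Theta\big((N_c/k)(n/\log^{h-1}n)^{1/h}\big)$. The lower bounds hold for all real matrices. The upper bounds are attained by nonnegative matrices that are decoded with one linear program. Lossless expanders need $\Omega(N/k)$ clusters per measurement, so they are suboptimal for every $\delta>2$.

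**INDEX TERMS** Compressive sensing, data gathering, lower bound, restricted isometry property, unbalanced expander graph, wireless sensor networks.

## I. INTRODUCTION

Compressive sensing based data gathering (CS-DG) delivers a few linear combinations of the sensor readings to the sink. In a clustered WSN, each cluster head (CH) can hold all readings of its cluster. The work between CHs is then governed by the number of clusters that each row of the sensing matrix touches.

Xie and Jia [3] used dense matrices, whose rows touch all clusters. Nguyen and Teague [4] formed each measurement from a few randomly chosen clusters. Zheng *et al.* [2] proposed building expander matrices from random walks, and Li, Tao and Mao [1] carried this idea to clustered networks. In [1], a walk visits $t$ CHs and samples their sensors with probability $q$. For $N_c>k$, Theorem 2 of [1] states that $O(k\log(N/k))$ walks of length $t=O(N_c/(kq))$ give an unbalanced expander.

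Expanders are useful here because they satisfy RIP-1, and for small $\delta$ the converse also holds [5], [7]. The closest earlier lower bounds concern single columns. Nachin [6] and Indyk and Razenshteyn [7] showed that, for small $\delta$, an RIP-1 matrix with $O(k\log(N/k))$ rows has column sparsity $\Omega(\log(N/k))$. Analogues for other norms appear in [8], [9].

For small $\delta$, these methods also show that the columns of a cluster cannot share many rows, which leads to $t=\Omega(N/k)$. They leave open whether a larger constant distortion allows such sharing. We show that it does, and we determine by how much. The contributions are as follows.

1) For $\delta>2h-2$ and $n\le\min\{k,\log_2^2(N/k)\}$, we construct RIP-1 matrices with $O(k\log(N/k))$ rows in which a cluster takes part in about $n^{1/h}\log(N/k)+n$ measurements on average, up to powers of $\log n$. A linear program (LP) decodes them in the presence of noise.
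2) For $\delta<2h$ and $n\le k$, we prove that no real RIP-1 matrix with $O(k\log(N/k))$ rows has a smaller exponent than $1/h$. The exponent therefore drops at $\delta=2,4,6,\dots$ and is constant between these values.
3) We show that lossless expanders, and binary matrices of any constant distortion, need $t=\Omega(N/k)$ with this many rows. In particular, the walk length stated in [1] can give a lossless expander only if $q=O(1/n)$.

### A. OUTLINE OF THE PAPER

Section II collects the background. Section III gives the model, the construction and the theorems. Section IV compares them with expander based gathering, and Section V concludes. The proofs are in the appendices.

### B. NOTATION

We write $\|\cdot\|$ for the $\ell_1$ norm and $[n]$ for $\{1,\dots,n\}$. Logarithms have base 2, and
$$L=\log(N/k),\qquad \ell=\log n .$$
The restriction of $\boldsymbol v$ to a set $S$ is $\boldsymbol v_S$, and $\sigma_k(\boldsymbol x)$ is the $\ell_1$ distance from $\boldsymbol x$ to the $k$-sparse vectors. A matrix is *stochastic* if it is nonnegative and its columns sum to 1. Implied constants depend only on $h$, $\delta$ and other parameters declared fixed.

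## II. PRELIMINARIES

### A. CS BASICS

A matrix $\mathbf B\in\mathbb R^{M\times N}$ satisfies $\mathrm{RIP}_{1,k,\delta}$ if
$$\|\boldsymbol x\|\le\|\mathbf B\boldsymbol x\|\le(1+\delta)\|\boldsymbol x\|\quad\text{for all $k$-sparse }\boldsymbol x. \tag{1}$$

This property is necessary for noise-robust recovery [8]. Suppose the columns of $\mathbf B$ have norm at most 1, and some decoder recovers every $k$-sparse $\boldsymbol x$ from $\mathbf B\boldsymbol x+\boldsymbol\xi$ with error at most $(1+\delta)\|\boldsymbol\xi\|$. Taking $\boldsymbol\xi=-\mathbf B\boldsymbol x$ shows that $(1+\delta)\mathbf B$ satisfies (1).

### B. EXPANDER GRAPH

Consider a bipartite multigraph with no isolated left vertex. For a set $S$ of left vertices, let $E(S)$ be its edges and $N(S)$ its neighbors. The graph is a *$(k,\varepsilon)$ expander* if
$$|N(S)|\ge(1-\varepsilon)|E(S)| \tag{2}$$
whenever $|S|\le k$. It is *$(\Delta,\varepsilon)$-lossless* if (2) holds whenever $|E(S)|\le\Delta$. Its *normalized matrix* is the adjacency matrix with each column divided by its degree.

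The normalized matrix of a $(k,\varepsilon)$ expander retains a fraction $1-2\varepsilon$ of the norm of every $k$-sparse $\boldsymbol x$. The argument of [5] proves this for unequal degrees too. Order the support by decreasing $|x_j|/\deg(j)$. In every prefix, at most an $\varepsilon$ fraction of the edges reach a right vertex that was reached before. By summation by parts, these edges carry mass at most $\varepsilon\|\boldsymbol x\|$, and they can cancel at most as much again.

## III. DESIGN

### A. NETWORK MODEL

There are $N=nN_c$ sensors in $N_c$ clusters of size $n$. Throughout,
$$2\le n\le k\le N/2,$$
and sparsity refers to the identity basis.

A cluster *meets* a row if one of its sensors has a nonzero entry in that row. Let $d$ be the average number of rows that a cluster meets. Let $t$ be the largest number of clusters that meet one row. Then
$$Mt\ge N_c\,d. \tag{3}$$

A walk of length $t$ visits at most $t$ clusters, so our lower bounds hold for every routing rule on every CH graph. Our upper bounds count only contributing clusters. They are walk lengths when any two CHs can communicate directly.

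### B. CS-DG WITH LAYERED RELABELING

Describe a sensor by a pair $(a,j)$, where $a$ is the *label* of its cluster and $j\in[n]$. In an expander, every sensor identifies its cluster by itself, which takes about $L$ measurements. If a cluster has many nonzero readings, they can share this work: each needs to carry only a short hash of the label. We show that collisions between short labels harm few sensors of each cluster, and these few can be measured separately.

Let $X$ be a set of labels. Write $\boldsymbol v\in\mathbb R^{X\times[n]}$ as $(\boldsymbol v_a)_{a\in X}$, and let $\operatorname{top}_R(\boldsymbol v_a)$ be the sum of the $R$ largest magnitudes in $\boldsymbol v_a$. For integers $1\le R\le n\le K$, put
$$F_R(\boldsymbol v)=\sum_{a\in X}\operatorname{top}_R(\boldsymbol v_a),\qquad H=\log\Big(2+\frac{n|X|}{K}\Big).$$
Call a subset of $X\times[n]$ *thin* if it has at most $K$ elements and at most $R$ elements with each label. In the next two lemmas, $0<\varepsilon<1$ is fixed and $C$ is a large constant depending only on $\varepsilon$.

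**Lemma 1 (sketch).** For each integer $w\ge C\ell$ there is a stochastic matrix $\mathbf G$ with columns indexed by $X\times[n]$ and with $O(Kw\,2^{O(H/w)})$ rows, such that:

- the columns with any one label together meet $O(Rw)$ rows;
- for every $\boldsymbol v$ and every thin $T$,
$$\|\boldsymbol v_T\|\le\|\mathbf G\boldsymbol v\|+\varepsilon\|\boldsymbol v\|. \tag{4}$$

**Lemma 2 (relabeling).** Let $g=\lceil C\ell\rceil$ and $Q=gR$. There are a set $X'$ of $O(KQ\,2^{O(H/Q)})$ labels and a stochastic matrix $\mathbf P:\mathbb R^{X\times[n]}\to\mathbb R^{X'\times[n]}$ such that:

- every column has at most $g$ nonzero entries;
- the columns with any one label meet rows with at most $Q$ different labels;
- if $|S|\le K$ and $S'$ is the set of rows met by the columns in $S$, then for every $\boldsymbol v$,
$$\|\boldsymbol v_S\|\le\|(\mathbf P\boldsymbol v)_{S'}\|+2F_R(\boldsymbol v)+\varepsilon\|\boldsymbol v\|. \tag{5}$$

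Lemma 1 gives a form of model-based expander [7], [10]. Lemma 2 combines a lossless condenser [13] with a sampler [14]. The sampler assigns the seeds of the condenser to the sensors of a cluster.

### C. THE CONSTRUCTED SPARSE MATRIX

Start with $X_0=[N_c]$, and put $K_i=kg^i$. For $0\le i\le h-2$, apply both lemmas to $X_i$ and $K_i$, with parameters $R_i,w_i$ chosen in Appendix A. This gives $\mathbf G_i$, $\mathbf P_i$ and $X_{i+1}$. Let $\mathbf G_{h-1}$ be the normalized matrix of an ordinary expander on $X_{h-1}\times[n]$.

Write $\boldsymbol x^0=\boldsymbol x$ and $\boldsymbol x^{i+1}=\mathbf P_i\boldsymbol x^i$. The sensing matrix is defined by
$$\mathbf B\boldsymbol x=\frac1{1-3h\varepsilon}\Big(2\mathbf G_0\boldsymbol x^0,\ \dots,\ 2\mathbf G_{h-2}\boldsymbol x^{h-2},\ \mathbf G_{h-1}\boldsymbol x^{h-1}\Big). \tag{6}$$
The weights sum to $2h-1$, which is the source of the distortion. Finally, rows that meet too many clusters are split.

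**Algorithm 1** CS-DG with layered relabeling

1. Each CH collects the readings of its cluster.
2. For each row of $\mathbf B$, a packet visits the CHs that meet the row. Each adds its part of the inner product, and the total is sent to the sink.
3. From the received vector $\boldsymbol y$, the sink computes a minimizer $\hat{\boldsymbol x}$ of
$$\Psi(\boldsymbol z)+18\|\mathbf B\boldsymbol z-\boldsymbol y\|,\qquad \Psi(\boldsymbol z)=\|\boldsymbol z\|+8\sum_{i=0}^{h-2}F_{R_i}(\boldsymbol z^i). \tag{7}$$

The penalty uses sorted $\ell_1$ norms [15]. Problem (7) is an LP of polynomial size, since $\operatorname{top}_R(\boldsymbol u)=\min_{\theta\ge0}\{R\theta+\sum_j(|u_j|-\theta)_+\}$.

### D. CONNECTION BETWEEN DISTORTION AND CLUSTER VISITS

**Theorem 1.** Fix an integer $h\ge1$ and $\delta>2h-2$, and let $n\le L^2$. There is a nonnegative matrix satisfying $\mathrm{RIP}_{1,k,\delta}$ with
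$$M=O(kL),\qquad d=O\Big(L\Big(\frac n{\ell^{h-1}}\Big)^{1/h}+n\ell^{h-1}\Big),\qquad t=O\Big(\frac{N_cd}{kL}\Big).$$
For all $\boldsymbol x$ and $\boldsymbol y=\mathbf B\boldsymbol x+\boldsymbol\xi$, the solution of (7) satisfies
$$\|\hat{\boldsymbol x}-\boldsymbol x\|\le(73+72\delta)\,\sigma_k(\boldsymbol x)+72\|\boldsymbol\xi\|.$$

**Theorem 2.** Fix an integer $h\ge1$ and $\delta>0$. Let $\mathbf B$ be any real $M\times N$ matrix satisfying $\mathrm{RIP}_{1,k,\delta}$, and put $\lambda_b=\log(2+bM/(kL))$. Then $d\ge n$, and the following hold.

(a) If $\delta<2h$, then $d=\Omega\big(Ln^{1/h}/\lambda_n\big)$.

(b) If $\delta<2h-1$, then $d=\Omega\big(L\,(n/(\lambda_1\lambda_n^{h-1}))^{1/h}\big)$.

(c) If all nonzero entries have the same magnitude, then $d=\Omega(nL/\lambda_1)$.

Fix a constant $\beta$ that is large enough in terms of $\delta$. Let $t^*$ be the least $t$ over all matrices that satisfy (1) and have $M\le\beta kL$.

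**Corollary 1.** Let $n\le L^{1+1/h}$. If $2h-2<\delta<2h-1$, then
$$t^*=\Theta\Big(\frac{N_c}k\Big(\frac n{\log^{h-1}n}\Big)^{1/h}\Big). \tag{8}$$
If $2h-1\le\delta<2h$, then the upper bound in (8) still holds, and $t^*=\Omega\big(N_cn^{1/h}/(k\log n)\big)$.

*Proof.* Here $\lambda_1=O(1)$ and $\lambda_n=O(\ell)$. The condition on $n$ makes the first term in the bound on $d$ in Theorem 1 dominant. Now use (3). ∎

## IV. COMPARISON WITH EXPANDER BASED GATHERING

By Section II-B, a $(k,\varepsilon)$ expander with fixed $\varepsilon<1/4$ gives, after column scaling, a matrix satisfying (1) with $\delta<1$. Theorem 2(b) with $h=1$ then gives $t=\Omega(N/k)$ whenever $M=O(kL)$. Hence, for such $\varepsilon$, the length $O(N_c/(kq))$ in [1, Theorem 2] can be correct only if $q=O(1/n)$. Theorem 2(c) shows that larger distortion does not help an unweighted binary matrix.

The order $N/k$ is attained by a standard expander of degree $O(L)$ [5, Proposition 6], after splitting rows. Table 1 lists the first steps of the staircase.

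**TABLE 1.** Optimal number of clusters per measurement for $M\le\beta kL$ and $n\le L$.

| Matrices | Optimal $t$ |
|---|---|
| Expanders with $\varepsilon<1/4$ | $\Theta\big((N_c/k)\,n\big)$ |
| Scaled binary, any fixed $\delta>0$ | $\Theta\big((N_c/k)\,n\big)$ |
| Real, $0<\delta<1$ | $\Theta\big((N_c/k)\,n\big)$ |
| Real, $2<\delta<3$ | $\Theta\big((N_c/k)\,(n/\log n)^{1/2}\big)$ |
| Real, $4<\delta<5$ | $\Theta\big((N_c/k)\,(n/\log^2n)^{1/3}\big)$ |

For example, let $n=\Theta(\log N)$ and $k\le N^{0.99}$. An expander involves a cluster in $\Omega(\log^2N)$ measurements on average. With distortion just above $2h-1$, the average falls to $O(\log^{1+1/h}N)$.

The saving over expanders is never more than a factor $O(L)$, because $d\ge n$. For large clusters, almost all of this saving is already available at $\delta>2$. If $4\le L^2<n\le k$, pad each cluster and cut it into groups of $\lfloor L^2\rfloor$ sensors. Theorem 1 with $h=2$ then gives $d=O(n\log L)$.

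The staircase is caused by robustness to noise. Appendix A-E shows that, for exact measurements, the same matrices achieve approximation factor 5 at sparsity $\lfloor k/2\rfloor$ for every $h$, with a decoder that need not be efficient.

## V. CONCLUSION

For equal clusters in the range of Corollary 1, the optimal number of clusters per RIP-1 measurement scales as $n^{1/h}$ with the cluster size when $2h-2<\delta<2h$. The bounds agree up to constants on the first half of each such interval. A factor $(\log n)^{1/h}$ remains open on the second half, as does the exponent when $\delta$ is an even integer. The construction is probabilistic, and we do not claim that plain $\ell_1$ minimization decodes it.

## APPENDIX A
## PROOF OF THEOREM 1

### A. TWO TOOLS

The first tool is the usual union bound for random expanders (see [7], [11]), stated for overlapping sets.

**Lemma 3.** Fix $0<\alpha<1$, and let $w\ge1/\alpha$ and $K\ge1$. Take a family of at most $U$ finite sets, each with at least $w$ elements. There is a map $f$ from their union to a set of size $O\big(Kw(1+U/K)^{1/(\alpha w)}\big)$ with the following property. If some members have total size $\sigma\le Kw$, then their union $Y$ satisfies $|f(Y)|\ge|Y|-\alpha\sigma$.

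*Proof.* Choose $f$ uniformly at random with range $[m]$. Fix $\sigma$ and put $u=\sigma/w$. At most $(e(U+K)/u)^u$ subfamilies have total size $\sigma$. Reveal $f$ on $Y$ one element at a time. Each element hits an occupied value with probability at most $\sigma/m$, so the subfamily fails with probability at most $(e\sigma/(\alpha m))^{\alpha\sigma}$. The product of these two bounds is
$$\Big[\Big(\frac{e(U+K)}u\Big)^{1/(\alpha w)}\frac{e\,uw}{\alpha m}\Big]^{\alpha\sigma}.$$
The bracket is nondecreasing in $u\le K$. For $m$ of the stated order it is at most $3^{-1/\alpha}$. Finally, $\sum_{\sigma\ge1}3^{-\sigma}<1$. ∎

For $U$ disjoint sets of size $w$, Lemma 3 gives a $(Kw,\alpha)$-lossless graph with $U$ left vertices of degree $w$.

The second tool is a standard closure and peeling argument. Similar edge assignments are used in LP decoding [12].

**Lemma 4.** Suppose a $(3\Delta,\alpha)$-lossless graph has left degrees at most $\Delta$, and $|E(S)|\le\Delta$. Then there is $Z\supseteq S$ with $|E(Z)|\le2\Delta$ for which the following holds. One can delete at most a $2\alpha$ fraction of the edges at each left vertex so that every vertex of $N(Z)$ keeps at most one edge, and any such edge comes from $Z$.

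*Proof.* Start from $Z=S$. While some left vertex outside $Z$ sends more than a $2\alpha$ fraction of its edges into $N(Z)$, add it to $Z$.

Suppose the total added degree $p$ exceeds $\Delta$. At the first such moment, $|E(Z)|\le\Delta+p\le3\Delta$ and
$$|E(Z)|-|N(Z)|>2\alpha p\ge\alpha|E(Z)|,$$
a contradiction. So the process stops with $p\le\Delta$. Delete all edges from outside $Z$ into $N(Z)$.

For any nonempty $Z'\subseteq Z$, at most $2\alpha|E(Z')|$ edges of $E(Z')$ share their right endpoint with another edge of $E(Z')$. So some vertex of $Z'$ has at most a $2\alpha$ fraction of such edges. Starting with $Z'=Z$, delete these edges of that vertex, remove the vertex from $Z'$, and repeat. No two surviving edges from $Z$ share a right endpoint. ∎

Suppose the graph is left-regular with normalized matrix $\mathbf G$. The deleted edges carry mass at most $2\alpha\|\boldsymbol v\|$. The surviving edges from $S$ carry at least $(1-2\alpha)\|\boldsymbol v_S\|$ without cancellation. Thus, for every $\boldsymbol v$,
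$$\|\boldsymbol v_S\|\le\|\mathbf G\boldsymbol v\|+4\alpha\|\boldsymbol v\|. \tag{9}$$

### B. PROOF OF LEMMA 1

**Construction.** Let $\alpha=\varepsilon/9$. By Lemma 3, there is a $(6Rw,\alpha)$-lossless graph with left side $[n]$, left degree $w$, and $m=\gamma Rw$ right vertices, where $\gamma\ge8$ is a constant. Call the right vertices *ports*. Give each label its own copy of this graph.

Form a family consisting of the port set of each column and the port set of each label. It has $(n+1)|X|$ members, each of size at least $w/2$. Apply Lemma 3 with accuracy $\alpha_1=\alpha^2/(4\gamma)$, for total sizes up to $6\gamma Kw$. This gives a map $f$ from ports to $O(Kw2^{O(H/w)})$ rows.

The matrix $\mathbf G$ first applies the normalized matrix of each copy. It then adds the value at each port to the row given by $f$. So $\mathbf G$ is stochastic, and each label meets at most $m$ rows.

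**First deletion.** Fix $\boldsymbol v$ and a thin $T$. In the copy of label $a$, apply Lemma 4 with $\Delta=2Rw$ to the elements of $T$ together with the $R$ largest entries of $\boldsymbol v_a$. This gives a set $Z_a$ with $|Z_a|\le4R$. Let $\boldsymbol u$ be the vector of port values after the deletions, which remove mass at most $2\alpha\|\boldsymbol v\|$.

For $j\in Z_a$, let $O_{aj}$ be the ports reached by the surviving edges of $(a,j)$. There are at least $(1-2\alpha)w$ of them, and $\boldsymbol u$ equals $v_{aj}/w$ on each. Let $O_a$ be the ports of $a$ outside $N(Z_a)$, so that $|O_a|\ge m/2$. The sets $O_{aj}$ and $O_a$ are disjoint and cover the support of $\boldsymbol u$.

**Second deletion.** Regard these sets as left vertices, with an edge to $f(p)$ for each port $p$ in the set. Each set contains at least half of the corresponding member of the family. Also, $|Y|-|f(Y)|$ is monotone in $Y$. Hence this graph is $(3\gamma Kw,2\alpha_1)$-lossless.

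Apply Lemma 4 with $\Delta=\gamma Kw$ to $\{O_{aj}:(a,j)\in T\}$. At most a $4\alpha_1\le\alpha$ fraction of each set is deleted. Each surviving port of an $O_{aj}$ with $(a,j)\in T$ is then the only surviving port in its row. So the surviving part of $\boldsymbol u$ has an image of norm at least $(1-3\alpha)\|\boldsymbol v_T\|$.

**Mass of the deleted ports.** The ports deleted from the sets $O_{aj}$ carry at most $\alpha\|\boldsymbol v\|$ in total.

Let $J_a$ be the ports deleted from $O_a$, so that $|J_a|\le4\alpha_1m=\alpha^2Rw$. Call a column *bad* if it sends more than $2\alpha w$ edges into $J_a$. Any set $I$ of at most $6R$ bad columns satisfies
$$(1-\alpha)w|I|\le|N(I)|\le|J_a|+(1-2\alpha)w|I|,$$
and hence $|I|\le\alpha R$. So there are at most $\alpha R$ bad columns.

Only columns outside $Z_a$ reach $O_a$, and their entries have magnitude at most $\|\boldsymbol v_a\|/R$. Therefore $J_a$ carries at most $\alpha\|\boldsymbol v_a\|$ from bad columns and at most $2\alpha\|\boldsymbol v_a\|$ from the others.

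Adding all losses gives $\|\mathbf G\boldsymbol v\|\ge\|\boldsymbol v_T\|-9\alpha\|\boldsymbol v\|$. ∎

### C. PROOF OF LEMMA 2

Choose $\alpha$ with $\alpha^{\varepsilon/2}=1/16$. For each $j\in[n]$, let $\Gamma(j)$ be a list of $g$ independent uniform elements of $[Q]$. Call $j$ *bad for* $J\subseteq[Q]$ if more than $\varepsilon g/2$ entries of $\Gamma(j)$ lie in $J$.

If $|J|\le\alpha Q$, this has probability at most $2^g\alpha^{\varepsilon g/2}=8^{-g}$. Since $2^Qn^R8^{-gR}=(n4^{-g})^R<1$, we can fix the lists so that every such $J$ has fewer than $R$ bad indices.

By Lemma 3, take a $(3KQ,\alpha/2)$-lossless graph from $X$ to a set $X'$ of the stated size, with left degree $Q$. Let $f(a,c)$ be the $c$-th neighbor of $a$. Define $\mathbf P$ on the unit vectors by
$$\mathbf P\boldsymbol e_{(a,j)}=\frac1g\sum_{c\in\Gamma(j)}\boldsymbol e_{(f(a,c),\,j)}. \tag{10}$$
The first two properties are immediate.

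For the third, apply Lemma 4 to the labels that occur in $S$. For each $a\in X$, the deleted edges form a set $J_a\subseteq[Q]$ of size at most $\alpha Q$. Drop from (10) the terms with $c\in J_a$. Treating bad and other indices separately, the dropped terms carry mass at most
$$\eta=F_R(\boldsymbol v)+\tfrac\varepsilon2\|\boldsymbol v\|.$$

A surviving term of a column in $S$ lands in a row of $S'$ that receives no surviving term from another column. The surviving terms therefore have norm at least $\|\boldsymbol v_S\|-\eta$ on $S'$. Restoring the dropped terms loses at most another $\eta$, which proves (5). ∎

### D. PARAMETERS, ISOMETRY AND DECODING

Choose $\varepsilon\le1/(76h)$ so that $(2h-1)/(1-3h\varepsilon)\le1+\delta$. Take $\mathbf G_{h-1}$ from a $(3K_{h-1}w_{h-1},\varepsilon/4)$-lossless graph of degree $w_{h-1}$ given by Lemma 3. By (9), it satisfies (4) for all sets $T$ of size at most $K_{h-1}$.

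If $h=1$, the choice $w_0=\Theta(L)$ gives $M=O(kL)$ and $d=O(nL)$. For $h\ge2$, set
$$R_0=\big\lceil(n/\ell^{h-1})^{1/h}\big\rceil,\qquad R_i=\min\{n,\lceil R_0\ell\rceil\}=\Theta(R_0\ell)\quad(1\le i\le h-2).$$
Put $\Pi_i=\prod_{j<i}gR_j$, and let $H_i$ be the value of $H$ at level $i$. We have $H_0=O(L)$. Lemma 2 gives $H_{i+1}=O(H_i/(gR_i)+\ell)$, so $H_i=O(L/\Pi_i+\ell)$.

With a large constant $C'$, choose
$$w_0=\lceil C'L\rceil,\qquad w_i=\lceil C'(H_i/\ell+\ell)\rceil\quad(1\le i\le h-2),\qquad w_{h-1}=\lceil C'(H_{h-1}/\ell+1)\rceil .$$
Since $\ell\le2L$, Lemma 1 applies at level 0 as well as at the intermediate levels. For $i\ge1$, the factor $2^{O(H_i/w_i)}$ is at most $n^{1/(2h)}$.

**Rows.** Level 0 has $O(kL)$ rows. Level $i\ge1$ has
$$O\Big(kg^i\Big(\frac L{\Pi_i\ell}+\ell\Big)n^{1/(2h)}\Big)=O\big(kL+k\ell^hn^{1/(2h)}\big)=O(kL)$$
rows. Here we used $\Pi_i\ge g^iR_0$, $R_0\ell\ge n^{1/h}$ and $n\le L^2$.

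**Visits.** At level $i$, a cluster occupies at most $\Pi_i$ labels and at most $ng^i$ coordinates. At level 0 it meets $O(R_0L)$ rows. At a level $1\le i\le h-2$, it meets
$$O(\Pi_iR_iw_i)=O(R_0L+\Pi_{i+1})=O(R_0L+n)$$
rows, because $\Pi_{h-1}=O(n^{1-1/h}\ell^{2h})$. At the last level, it meets at most
$$ng^{h-1}w_{h-1}=O\Big(\frac{nL}{(R_0\ell)^{h-1}}+n\ell^{h-1}\Big)=O(R_0L+n\ell^{h-1})$$
rows. This proves the bound on $d$.

**Isometry.** Let $|S|\le k$. Each relabeling multiplies the size of a set by at most $g$ and does not increase norms. Applying (5) at each level and then (9) gives, for every $\boldsymbol v$,
$$\|\boldsymbol v_S\|\le2\sum_{i=0}^{h-2}F_{R_i}(\boldsymbol v^i)+\|\mathbf G_{h-1}\boldsymbol v^{h-1}\|+h\varepsilon\|\boldsymbol v\|. \tag{11}$$

If $\boldsymbol v$ is supported on $S$, then $\boldsymbol v^i$ is $K_i$-sparse. So $F_{R_i}(\boldsymbol v^i)$ is the norm of $\boldsymbol v^i$ on a thin set, and (4) bounds it by $\|\mathbf G_i\boldsymbol v^i\|+\varepsilon\|\boldsymbol v\|$. Substituting in (11) gives $\|\boldsymbol v\|\le\|\mathbf B\boldsymbol v\|$. The columns of $\mathbf B$ have norm at most $1+\delta$, so (1) holds.

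**Decoding.** Consider one level and drop its index. Let $\boldsymbol x$ be $K$-sparse, with support $S_a$ in label $a$, and let $\boldsymbol v$ be arbitrary. Put $\eta=\|\mathbf G\boldsymbol v\|+\varepsilon\|\boldsymbol v\|$.

If $|S_a|\le R/2$, select $S_a$ together with the $R-|S_a|$ largest entries of $\boldsymbol v_a$ outside $S_a$. This shows that
$$\operatorname{top}_R(\boldsymbol x_a+\boldsymbol v_a)-\operatorname{top}_R(\boldsymbol x_a)\ge\tfrac12\operatorname{top}_R(\boldsymbol v_a)-\tfrac32\|\boldsymbol v_{S_a}\|.$$
These sets $S_a$ together form a thin set, so the norms $\|\boldsymbol v_{S_a}\|$ sum to at most $\eta$.

For each remaining label, the left side is at least $-\operatorname{top}_R(\boldsymbol v_a)$. There are fewer than $2K/R$ such labels. Their top entries form two thin sets, so their values $\operatorname{top}_R(\boldsymbol v_a)$ sum to at most $2\eta$. Hence
$$F_R(\boldsymbol x+\boldsymbol v)-F_R(\boldsymbol x)\ge\tfrac12F_R(\boldsymbol v)-\tfrac92\eta. \tag{12}$$

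Now let $\boldsymbol x_S$ be a best $k$-sparse approximation of a signal $\boldsymbol x$. Combine $\|\boldsymbol x_S+\boldsymbol v\|-\|\boldsymbol x_S\|\ge\|\boldsymbol v\|-2\|\boldsymbol v_S\|$ with (11) and (12). The terms $F_{R_i}(\boldsymbol v^i)$ cancel, leaving
$$\Psi(\boldsymbol x_S+\boldsymbol v)-\Psi(\boldsymbol x_S)\ge(1-38h\varepsilon)\|\boldsymbol v\|-18\|\mathbf B\boldsymbol v\|\ge\tfrac12\|\boldsymbol v\|-18\|\mathbf B\boldsymbol v\|. \tag{13}$$

Take $\boldsymbol v=\hat{\boldsymbol x}-\boldsymbol x_S$ and $\boldsymbol\xi'=\boldsymbol y-\mathbf B\boldsymbol x_S$. Optimality in (7) gives
$$\Psi(\hat{\boldsymbol x})-\Psi(\boldsymbol x_S)\le36\|\boldsymbol\xi'\|-18\|\mathbf B\boldsymbol v\|.$$
With (13), this yields $\|\boldsymbol v\|\le72\|\boldsymbol\xi'\|\le72\|\boldsymbol\xi\|+72(1+\delta)\sigma_k(\boldsymbol x)$. Adding $\sigma_k(\boldsymbol x)$ gives the stated error bound.

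**Splitting rows.** Put $t=\lceil N_cd/(kL)\rceil$. Since $N_cd\ge N\ge kL$, we have $t=O(N_cd/(kL))$. Split each row, along clusters, into as few rows as possible that each meet at most $t$ clusters.

This adds at most $N_cd/t\le kL$ rows. It preserves $d$ and the column norms, and it cannot decrease $\|\mathbf B\boldsymbol v\|$. So (1) and (13) still hold. ∎

### E. EXACT MEASUREMENTS

Let $\mathbf B\boldsymbol v=0$ and $|S|\le k$. Put $S_0=S$ and $S_{i+1}=S_i'$. Let $\zeta_i$ be the norm of $\boldsymbol v^i$ on $S_i$ minus its norm outside $S_i$.

By the triangle inequality, $\zeta_{i+1}\ge\|\mathbf P_i\boldsymbol v^i_{S_i}\|-\|\boldsymbol v^i_{S_i^c}\|$. Apply (5) to $\boldsymbol v^i_{S_i}$, and note that (4) gives $F_{R_i}(\boldsymbol v^i_{S_i})\le\varepsilon\|\boldsymbol v\|$. It follows that $\zeta_i\le\zeta_{i+1}+3\varepsilon\|\boldsymbol v\|$. Also $\zeta_{h-1}\le\varepsilon\|\boldsymbol v\|$ by (9).

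Thus $\zeta_0\le3h\varepsilon\|\boldsymbol v\|$, and so $\|\boldsymbol v\|\le\frac52\sigma_k(\boldsymbol v)$. As in [16], let $\boldsymbol z$ minimize $\sigma_{\lfloor k/2\rfloor}$ subject to $\mathbf B\boldsymbol z=\mathbf B\boldsymbol x$. Then $\|\boldsymbol z-\boldsymbol x\|\le5\sigma_{\lfloor k/2\rfloor}(\boldsymbol x)$.

## APPENDIX B
## PROOF OF THEOREM 2

We sort each column by magnitude and show that many disjoint ranges of ranks must each carry mass about 2. Small entries cancel under random signs within a cluster. Large entries carry little information, so other sensors can cancel them.

Random signs and the counting of sparse images are used in [6], [7], and pigeonholing on the largest entries is used in [9]. Here the cancelling sensors are found by conditional resampling, and the argument is repeated at successive scales.

Put $D=1+\delta$ and fix a small $\varepsilon\le1/10$. For real $w\ge0$, let $\mathbf B^{\le w}$ keep the $\lfloor w\rfloor$ entries of largest magnitude in each column, with a fixed rule for ties. Let $\mathbf B^{>w}=\mathbf B-\mathbf B^{\le w}$.

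A *random $s$-pattern* is a vector $\boldsymbol u$ with independent uniform signs on a uniform $s$-subset of a uniform cluster, and zeros elsewhere. Define
$$\varphi(s,w)=\frac1s\,\mathbb E\|\mathbf B^{>w}\boldsymbol u\|,\qquad \mu(w)=\varphi(1,w),\qquad \Lambda=\frac{D^2d}{\varepsilon^2}.$$
The function $\mu$ is nonnegative and nonincreasing, and $\mu(0)\le D$.

**Lemma 5.** If $w'\ge\max\{w,\Lambda/s\}$, then $\varphi(s,w)\le\mu(w)-\mu(w')+\varepsilon$.

*Proof.* The entries of $\mathbf B^{>w'}$ have magnitude at most $D/w'$, so its columns have squared Euclidean norm at most $D^2/w'$. If the chosen cluster meets $d'$ rows, Cauchy–Schwarz bounds the expectation of $\|\mathbf B^{>w'}\boldsymbol u\|$ over the signs by $\sqrt{d'sD^2/w'}$. Averaging over clusters gives
$$\varphi(s,w')\le D\sqrt{d/(sw')}\le\varepsilon.$$
By the triangle inequality, $\mathbf B^{>w}-\mathbf B^{>w'}$ contributes at most $\mu(w)-\mu(w')$. ∎

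**Lemma 6.** There is $c=c(\varepsilon,D)>0$ with the following property. Suppose that $L\ge1/\varepsilon$, that $s$ divides $b\le\min\{n,k/2\}$, and that $sw\le cL/\lambda_b$. Then
$$\varphi(b,w)+\varphi(s,w)\ge2-8\varepsilon.$$

*Proof.* Let $K=\lfloor k/(2b)\rfloor\ge k/(4b)$ and $r=b/s$. Draw independent random $b$-patterns $\boldsymbol U_1,\dots,\boldsymbol U_K$. Cut each $\boldsymbol U_a$ uniformly at random into $s$-patterns $\boldsymbol u_{a1},\dots,\boldsymbol u_{ar}$. For fixed $j$, the vectors $\boldsymbol u_{1j},\dots,\boldsymbol u_{Kj}$ are independent random $s$-patterns.

*Quantization.* The vector $\mathbf B^{\le w}\sum_a\boldsymbol u_{aj}$ has norm at most $DKs$ and at most $p=cKL/\lambda_b$ nonzero entries. By counting supports and comparing volumes, all such vectors can be partitioned into at most
$$\big(e(1+M/p)(1+2D/\varepsilon)\big)^p$$
cells of $\ell_1$ diameter at most $2\varepsilon Ks$. Let $Y_j$ be the cell that occurs.

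For $c\le1$ we have $M/p\le4\lambda_b2^{\lambda_b}/c$, so $1+M/p\le5\cdot4^{\lambda_b}/c$. Since $\lambda_b\ge1$, the entropy of $Y_j$ is at most
$$cKL\Big(2+\log\frac{5e(1+2D/\varepsilon)}c\Big)\le\varepsilon KL \tag{14}$$
when $c$ is small enough.

*Resampling.* Given everything drawn so far, and independently for each $j$, draw $(\boldsymbol u'_{aj})_{a\le K}$ from the conditional law of $(\boldsymbol u_{aj})_{a\le K}$ given $Y_j$. Unconditionally, this tuple again consists of independent random $s$-patterns. Put
$$\boldsymbol x=\sum_a\boldsymbol U_a-\sum_{a,j}\boldsymbol u'_{aj}.$$
This vector is $k$-sparse. For each $j$, the old and new tuples give the same cell, so $\|\mathbf B^{\le w}\boldsymbol x\|\le2\varepsilon Kb$. Therefore
$$\mathbb E\|\mathbf B\boldsymbol x\|\le Kb\,\big(2\varepsilon+\varphi(b,w)+\varphi(s,w)\big). \tag{15}$$

*Overlaps.* List the $\boldsymbol U_a$ first, and then the $\boldsymbol u'_{aj}$ in lexicographic order of $(j,a)$. Call an occurrence of a sensor a *repeat* if that sensor occurs earlier in the list. Then $\|\boldsymbol x\|$ is at least $2Kb$ minus twice the number of repeats.

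A uniform sensor of a random pattern lies in any given set of at most $k$ sensors with probability at most $k/N=2^{-L}$. So the expected fraction of repeats in each $\boldsymbol U_a$ is at most $2^{-L}\le\varepsilon$.

Given the past, the law of $\boldsymbol u'_{aj}$ depends only on $Y_j$ and $\boldsymbol u'_{1j},\dots,\boldsymbol u'_{a-1,j}$. Its expected Kullback–Leibler divergence from the law of a random $s$-pattern is the mutual information
$$I_{aj}=I\big(\boldsymbol u'_{aj}\,;\,Y_j,\boldsymbol u'_{1j},\dots,\boldsymbol u'_{a-1,j}\big).$$
By independence, the chain rule and (14), $\sum_aI_{aj}\le\varepsilon KL$.

If an event has probability $\pi$ under one law and at most $2^{-L}$ under a second, then the divergence of the first from the second is at least $\pi L-1$. Apply this to the event that a uniform sensor of $\boldsymbol u'_{aj}$ is a repeat. The expected fraction of repeats in $\boldsymbol u'_{aj}$ is at most $(I_{aj}+1)/L$. On average this is at most $2\varepsilon$.

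Hence $\mathbb E\|\boldsymbol x\|\ge(2-6\varepsilon)Kb$. Comparing with (15) through (1) proves the lemma. ∎

We now prove the theorem. The $n\le k$ columns of a cluster are linearly independent, so $d\ge n$. If $L<1/\varepsilon$, this implies all three claims. Assume from now on that $L\ge1/\varepsilon$.

Let $b$ be the power of two with $n/4<b\le n/2$, and put
$$\omega=\frac{cL}{\lambda_n},\qquad \omega_1=\frac{cL}{\lambda_1}\ge\omega,\qquad w_0=\frac\Lambda b,\qquad \rho=\frac{2\Lambda}\omega .$$

**The last range.** Lemma 6, with both pattern sizes equal to 1, gives
$$\mu(\omega_1)\ge1-4\varepsilon. \tag{16}$$
Lemma 5 gives $\mu(\Lambda)\le\varepsilon$. Hence $\Lambda>\omega_1$ and $\rho>2$.

**The first range.** By (1), $\varphi(b,0)\ge1$. Lemma 5 therefore gives
$$\mu(0)-\mu(w_0)\ge1-\varepsilon. \tag{17}$$

**The middle ranges.** Let $w_0\le w\le\omega$, and let $s$ be the largest power of two not exceeding $\omega/w$. Then $s\le b\omega/\Lambda\le b$, so $s$ divides $b$. Also $\rho w\ge\Lambda/s$.

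Lemma 5 gives $\varphi(b,w)\le\varepsilon$ and $\varphi(s,w)\le\mu(w)-\mu(\rho w)+\varepsilon$. By Lemma 6,
$$\mu(w)-\mu(\rho w)\ge2-10\varepsilon. \tag{18}$$

**Part (a).** Choose $\varepsilon$ with $11h\varepsilon<2h-\delta$. Suppose that $w_0\rho^{h-1}\le\omega$. Add (17) to (18) for $w=w_0,w_0\rho,\dots,w_0\rho^{h-1}$. This gives
$$D\ge1+2h-11h\varepsilon>D,$$
a contradiction. So $w_0\rho^{h-1}>\omega$, which means $\rho^h>2b$. Since $d=\varepsilon^2\rho\,\omega/(2D^2)$, part (a) follows.

**Part (b).** Choose $\varepsilon$ with $10h\varepsilon<2h-1-\delta$. Suppose that $w_0\rho^{h-1}\le\omega_1$. Because $\Lambda>\omega_1$, we have $\omega_1/\rho\le\omega$. So (18) applies to $w=w_0\rho^i$ for $0\le i\le h-2$.

Add these $h-1$ inequalities to (17), and use $\mu(w_0\rho^{h-1})\ge\mu(\omega_1)\ge1-4\varepsilon$. This gives
$$D\ge2h-10h\varepsilon>D,$$
a contradiction. So $w_0\rho^{h-1}>\omega_1$, that is,
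$$2^{h-1}\Lambda^h>b\,\omega_1\,\omega^{h-1}.$$
This proves (b).

**Part (c).** Let the nonzero entries have magnitude $1/\tau$. Each column has at most $D\tau$ of them, so (16) forces $D\tau>\omega_1$. The left side of (17) is at most $w_0/\tau$. Hence
$$\Lambda=bw_0\ge(1-\varepsilon)\,b\,\omega_1/D,$$
which proves (c). ∎

## REFERENCES

[1] X. Li, X. Tao, and G. Mao, "Unbalanced expander based compressive data gathering in clustered wireless sensor networks," *IEEE Access*, vol. 5, 2017, doi: 10.1109/ACCESS.2017.2696745.

[2] H. Zheng, F. Yang, X. Tian, X. Gan, X. Wang, and S. Xiao, "Data gathering with compressive sensing in wireless sensor networks: A random walk based approach," *IEEE Trans. Parallel Distrib. Syst.*, vol. 26, no. 1, pp. 35–44, 2015.

[3] R. Xie and X. Jia, "Transmission-efficient clustering method for wireless sensor networks using compressive sensing," *IEEE Trans. Parallel Distrib. Syst.*, vol. 25, no. 3, pp. 806–815, 2014.

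[4] M. T. Nguyen and K. A. Teague, "Compressive sensing based data gathering in clustered wireless sensor networks," in *Proc. IEEE DCOSS*, 2014, pp. 187–192.

[5] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss, "Combining geometry and combinatorics: A unified approach to sparse signal recovery," arXiv:0804.4666, 2008.

[6] M. Nachin, "Lower bounds on the column sparsity of compressed sensing matrices," Undergraduate Advanced Project, MIT, 2010.

[7] P. Indyk and I. Razenshteyn, "On model-based RIP-1 matrices," arXiv:1304.3604, 2013.

[8] Z. Allen-Zhu, R. Gelashvili, and I. Razenshteyn, "Restricted isometry property for general p-norms," arXiv:1407.2178, 2014.

[9] J. Nelson and H. L. Nguyen, "Sparsity lower bounds for dimensionality reducing maps," arXiv:1211.0995, 2012.

[10] B. Bah, L. Baldassarre, and V. Cevher, "Model-based sketching and recovery with expanders," arXiv:1402.1035, 2014.

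[11] H. Buhrman, P. B. Miltersen, J. Radhakrishnan, and S. Venkatesh, "Are bitvectors optimal?" *SIAM J. Comput.*, vol. 31, no. 6, pp. 1723–1744, 2002.

[12] J. Feldman, T. Malkin, R. A. Servedio, C. Stein, and M. J. Wainwright, "LP decoding corrects a constant fraction of errors," *IEEE Trans. Inf. Theory*, vol. 53, no. 1, pp. 82–89, 2007.

[13] A. Ta-Shma, C. Umans, and D. Zuckerman, "Lossless condensers, unbalanced expanders, and extractors," *Combinatorica*, vol. 27, no. 2, pp. 213–240, 2007.

[14] D. Zuckerman, "Randomness-optimal oblivious sampling," *Random Struct. Algorithms*, vol. 11, no. 4, pp. 345–367, 1997.

[15] M. Bogdan, E. van den Berg, C. Sabatti, W. Su, and E. J. Candès, "SLOPE—Adaptive variable selection via convex optimization," *Ann. Appl. Stat.*, vol. 9, no. 3, pp. 1103–1140, 2015.

[16] A. Cohen, W. Dahmen, and R. DeVore, "Compressed sensing and best k-term approximation," *J. Amer. Math. Soc.*, vol. 22, no. 1, pp. 211–231, 2009.
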